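# SHARP BOUNDS FOR INFERRING ONE-NONTERMINAL GRAMMARS FROM HEIGHT SETS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A context-free grammar $G$ gives rise to finite sets $F_0(G),F_1(G),\dots$, where $F_i(G)$ consists of the yields of the derivation trees of height $i$. Horváth, Kinber, Salomaa and Yu [4, Section 7] proposed to infer $G$ from an initial part of this sequence. We ask how long that part has to be.

The positive results of [4] concern grammars with one nonterminal and one nonterminating production. We call such grammars *unirecursive*. Over a one-letter alphabet, heights up to 2 suffice if $F_0$ has one word, and heights up to 1 if it has two [4, Theorems 5 and 6]. Over larger alphabets, heights up to 1 suffice for *boundary-marked* grammars, in which $F_0$ contains two nonempty words without a common letter [4, Theorem 7]. For a general finite class of candidate grammars, it is suggested in [4] that one may stop as soon as a new set $F_i$ eliminates no candidate.

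We determine the exact bound for unirecursive grammars, for every nonempty $F_0$ and every alphabet with at least two letters. Call a language *periodic* if it is contained in $(uv)^*u$ for some words $u,v$.

| The set $F_0$ | Last height needed |
|---|---|
| not periodic | 1 |
| periodic, with at least two words | 2 |
| a single word | 3 |

Two unirecursive grammars that agree up to the stated height agree at all heights. Conversely, for every such $F_0$ there are two that agree below the stated height and generate different languages. Thus nonperiodicity is precisely the condition that should replace boundary-markedness, and the bound 2 of the one-letter case must in general be raised to 3.

We then show that a single further production destroys every computable bound. Given a finite set of terminating productions, it is undecidable whether adding the fixed production $S\to daSdcddc$ to the fixed production $S\to SSSc$ changes the sequence, or the language. In particular, the stopping rule suggested in [4] fails for one nonterminal and two nonterminating productions.

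The closest earlier negative results come from transducers and finite substitutions. Ibarra [5] proved that equivalence is undecidable for nondeterministic sequential machines with unary input. Karhumäki and Lisovik [6] did so for finite substitutions on $ab^*c$. Kunc [7] proved that no algorithm decides, for finite languages $K,L,M$, whether $K^nM=L^nM$ for all $n\ge0$. His theorem already excludes a computable bound for one nonterminal, by means of the productions $S\to xS$, $x\in K$. Their number, however, grows with the instance. We reduce it to two, which is optimal by the table. The device of recording states in the lengths of padding blocks is borrowed from this line of work; see also [3].

The upper bounds rest on a theorem about equations: a finite language that satisfies a nontrivial one-variable equation, formed by catenation with word coefficients, is periodic. For the equation $tX=Xt'$ this belongs to the theory of conjugacy [1], [8]. The corresponding statement about the set of *word* solutions of an equation is false, since Nowotka and Saarela [9] exhibit an equation whose solutions are exactly $\lambda$, $ab$ and $abaabbab$.

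Section 2 fixes the notation, and Section 3 treats the equations. The table is established in Section 4. Section 5 contains the construction with two nonterminating productions, and Section 6 its consequences for inference.

**2. Definitions.** The terminal alphabet is $\Sigma$, the empty word is $\lambda$, and $x\wedge y$ is the longest common prefix of $x$ and $y$. A production is *terminating* if its right side is a terminal word. As in [4], a tree consisting of one terminating production has height 0. The height of any other tree exceeds by one the greatest height of its immediate subtrees. The sets $F_i(G)$ may overlap. Two grammars *agree at height* $i$ if they have the same set $F_i$.

A *form* is a word
$$p=\alpha_0S\alpha_1\cdots S\alpha_k,\qquad k\ge1,\quad \alpha_i\in\Sigma^*.$$
For words $x_i,x$ and a language $X$, we put
$$p(x_1,\dots,x_k)=\alpha_0x_1\alpha_1\cdots x_k\alpha_k,\qquad p(x)=p(x,\dots,x),\qquad p(X)=\alpha_0X\alpha_1\cdots X\alpha_k .$$
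For a finite nonempty $B\subseteq\Sigma^*$, the unirecursive grammar $G(p,B)$ has the productions $S\to p$ and $S\to x$, $x\in B$. Writing $H_i=F_0\cup\dots\cup F_i$, we have $F_0=B$ and
$$F_1\cup\dots\cup F_{i+1}=p(H_i).\tag{1}$$

For example, let $B=\{\lambda,a\}$. The forms $aSb$ and $Sab$ both give $F_1=\{ab,aab\}$. At height 2 they give $\{aabb,aaabb\}$ and $\{abab,aabab\}$, respectively.

A *progression* is a set $r^*u$, where $r$ is primitive and $u$ is a proper prefix of $r$. A language is periodic exactly when it is contained in a progression. Every singleton is periodic. We use three facts, of which the first two are standard [8, Chapter 1].

(P1) In a word of the progression $r^*u$, every occurrence of $r$ is preceded by a prefix belonging to $r^*$.

(P2) If $t\neq\lambda$, then $\{x\mid tx=xt'\}$ is empty or a progression.

(P3) Two distinct words lie together in at most one progression.

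To see (P3), write the longer word as $zx$, where $x$ is the shorter one. Then $r$ must be the primitive root of $z$, and $|u|$ must be the remainder of $|x|$ modulo $|r|$.

**3. Equations with a finite solution.** Finite languages cannot in general be cancelled: $KZ=KZ'$ does not imply $Z=Z'$. We first find a quantity that survives cancellation. If a finite language $Z$ has a unique longest word $w$, define
$$D(Z)=\min_{z\in Z}\bigl(|w|-|z|+|z\wedge w|\bigr).$$
Then $D(Z)\le|w|$, with equality exactly when all words of $Z$ are prefixes of $w$.

**Lemma 1.** *Let $K,Z,Z'$ be finite nonempty languages, where $Z$ and $Z'$ have the same unique longest word $w$. If $KZ=KZ'$, then $D(Z)=D(Z')$.*

*Proof.* We use the familiar positional representation of words. Identify the letters with distinct positive integers, and let $g>1$ be real. To $z=z_1\cdots z_n$ assign the real function
$$f_z(\xi)=z_1g^{-1}+\dots+z_ng^{-n}+\xi g^{-n}.$$
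Then $f_{yz}=f_y\circ f_z$. For a finite nonempty $Y$, let $f^+_Y$ and $f^-_Y$ be the pointwise maximum and minimum of the functions $f_y$, $y\in Y$. All these functions are strictly increasing. Hence $f^\pm_{KZ}=f^\pm_K\circ f^\pm_Z$, and the injectivity of $f_K^\pm$ gives
$$f^+_Z=f^+_{Z'},\qquad f^-_Z=f^-_{Z'}.\tag{2}$$
If one of $Z,Z'$ equals $\{w\}$, then so does the other, by (2) and a comparison of slopes. Assume that neither does.

For $z$ shorter than $w$, the affine function $f_z-f_w$ is strictly increasing and vanishes at
$$\xi_z=\frac{f_w(0)-f_z(0)}{g^{-|z|}-g^{-|w|}}.$$
Let $z$ range over $Z-\{w\}$. Then $f_Z^+$ coincides with $f_w$ exactly on $(-\infty,\min\xi_z]$, and $f_Z^-$ does so exactly on $[\max\xi_z,\infty)$. By (2), the number $\max|\xi_z|$ is the same for $Z$ and $Z'$. This holds for every $g$.

Now let $g\to\infty$. The numerator of $\xi_z$ is asymptotic to a nonzero constant times $g^{-|z\wedge w|-1}$, and the denominator to $g^{-|z|}$. Therefore
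$$\frac{\log\max|\xi_z|}{\log g}\longrightarrow\max\bigl(|z|-|z\wedge w|\bigr)-1=|w|-D(Z)-1 .$$
The same formula holds for $Z'$, which proves the lemma. ∎

**Lemma 2.** *Let $p=\alpha_0S\cdots S\alpha_k$ and $q=\beta_0S\cdots S\beta_k$ be distinct forms, and let $p(X)=q(X)$ for a finite nonempty $X$. Let $j$ be the least index with $\alpha_j\ne\beta_j$. Then $j<k$ and, after a possible exchange of $p$ and $q$, we have $\beta_j=\alpha_jt$ with $t\ne\lambda$. Moreover, there is a word $t'$ such that $tx=xt'$ for all $x\in X$.*

*Proof.* Among the longest words of $X$, let $m$ be the lexicographically first and $\bar m$ the last. Among the longest words of $p(X)$, the first is then $p(m)$ and the last is $p(\bar m)$. The same applies to $q$. Thus $p(m)=q(m)$ and $p(\bar m)=q(\bar m)$.

The first equality shows that $j<k$ and that one of $\alpha_j,\beta_j$ is a proper prefix of the other. Say $\beta_j=\alpha_jt$. It also shows that $m$ is a prefix of $tm$, and hence of a power of $t$. The second equality shows the same for $\bar m$. So $m=\bar m$ is the only longest word of $X$.

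Put
$$K=\alpha_0X\cdots X\alpha_j,\qquad Z=X\alpha_{j+1}\cdots X\alpha_k,\qquad Z'=tX\beta_{j+1}\cdots X\beta_k,$$
where $K=\{\alpha_0\}$ if $j=0$. Then $KZ=KZ'$. The languages $Z$ and $Z'$ have the same unique longest word
$$w=mw_1=tmw_2 .$$
Every $z\in Z'$ can be written as $txy$ with $x\in X$ and $|y|\le|w_2|$. It follows that $|w|-|z|\ge|m|-|x|$ and $|z\wedge w|\ge|t|+|x\wedge m|$. By Lemma 1,
$$D(Z)=D(Z')\ge|t|+D(X).\tag{3}$$

Suppose that $D(X)<|m|$, and let the minimum defining $D(X)$ be attained at $x$. Neither of $x,m$ is a prefix of the other. So the word $z=xw_1\in Z$ satisfies $z\wedge w=x\wedge m$. This gives $D(Z)\le D(X)$, contrary to (3).

Consequently, all words of $X$ are prefixes of $m$, and $D(Z)\ge|t|+|m|$. Applied to the word $xw_1$, for an arbitrary $x\in X$, this inequality reads
$$|xw_1\wedge w|\ge|t|+|x|.$$
The prefix of $w$ of length $|t|+|x|$ is $tx$. That of $xw_1$ is $xt'$, where $t'$ is the prefix of $w_1$ of length $|t|$. Hence $tx=xt'$, and $t'$ does not depend on $x$. ∎

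**Theorem 1.** *Let $X$ be a finite language with at least two words, and let $p,q$ be distinct forms with $p(X)=q(X)$. Then $p$ and $q$ have the same number $k$ of occurrences of $S$, the language $X$ is contained in a progression $R$, and*
$$p(x_1,\dots,x_k)=q(x_1,\dots,x_k)\quad\text{for all }x_1,\dots,x_k\in R .$$

*Proof.* Let $p$ have $k$ occurrences of $S$. If all words of $X$ have the same length, then $p(X)$ has $|X|^k$ words. Otherwise the difference between the greatest and least lengths in $p(X)$ is $k$ times the corresponding nonzero difference in $X$. In both cases $X$ and $p(X)$ determine $k$.

By Lemma 2 and (P2), the set $R=\{x\mid tx=xt'\}$ is a progression containing $X$. By (P3) it is the only one. In the notation of Lemma 2, replace the part $\beta_jS=\alpha_jtS$ of $q$ by $\alpha_jSt'$. This changes no value of $q$ on $R^k$, and the two forms now have the same coefficients with indices $0,\dots,j$.

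If the forms are still distinct, apply Lemma 2 again. The progression obtained is again $R$, so the next replacement also preserves all values on $R^k$. After at most $k$ replacements the forms coincide. ∎

**4. The exact bounds.** For a finite nonempty language $B$, put $n(B)=1$ if $B$ is not periodic, $n(B)=2$ if $B$ is periodic and has at least two words, and $n(B)=3$ if $B$ has one word.

**Theorem 2.** *If $G(p,B)$ and $G(q,B)$ agree at all heights $i\le n(B)$, then they agree at all heights. Moreover, in this case $p=q$ unless the generated language is periodic.*

*Proof.* If $B$ is not periodic, then $p(B)=q(B)$ implies $p=q$ by Theorem 1. If $B=\{x\}$ and $p(x)=x$, then also $q(x)=x$, and all sets $F_i$ of both grammars equal $\{x\}$.

In the remaining cases, put $j=n(B)-2$. Then $H_j$ has at least two words. By (1), we have $p(H_{j+1})=q(H_{j+1})$. Assume that $p\ne q$. Theorem 1 gives a progression $R=r^*u$ that contains $H_{j+1}$ and on which $p$ and $q$ have the same values.

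We claim that $p(R)\subseteq R$. The longest word $m$ of $H_j$ differs from $u$, so it begins with $r$. Moreover, $p(m)\in H_{j+1}\subseteq R$. Applying (P1) to the $k$ substituted occurrences of $m$ in $p(m)$, we obtain
$$\alpha_0\in r^*,\qquad m\alpha_i\in r^*\quad(0<i<k),\qquad m\alpha_k\in R .$$
These relations remain true when $m$ is replaced by $u$, and therefore when it is replaced by any word of $R$. The claim follows.

Since $B\subseteq R$, induction on the height now shows that corresponding trees of the two grammars have the same yield, and that this yield lies in $R$. ∎

This gives an inference algorithm for all unirecursive grammars, with no bound on their size. Read $F_0,\dots,F_3$, and enumerate forms until one reproduces these sets.

We now show that $n(B)$ cannot be lowered for any $B$. Let $a$ and $b$ be distinct letters.

If $B$ is not periodic, take the forms $aS$ and $bS$. The grammars agree at height 0, and $a^*B\ne b^*B$.

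If $B$ lies in a progression $r^*u$, write $r=uv$ and $s=vu$, so that $rx=xs$ for $x\in B$. Choose a letter $e$ different from the first letter of $s$, and take the forms $rSe$ and $Sse$. The grammars agree at heights 0 and 1. Their languages are
$$\{r^ixe^i\mid x\in B,\ i\ge0\}\quad\text{and}\quad B(se)^* .$$
Only the first has arbitrarily long blocks of the letter $e$.

Finally, let $B=\{x\}$. Put $r=xaxb$ and $s=axbx$, so that $rx=xs$, and take
$$p=xaSb\,rS,\qquad q=xaSb\,Ss .$$
We have $p(y,z)=q(y,z)$ whenever $z\in r^*x$. Since $p(x,x)=r^2x$, both $F_0$ and $F_1$ lie in $r^*x$. Thus the grammars agree at heights 0, 1 and 2. The first grammar generates
$$w=p\bigl(x,p(r^2x,x)\bigr),$$
a word of length $6|r|+|x|$ that begins with $rr\,xaxa$.

Let $L$ be the language of the second grammar. Its words other than $x$ have the shape $xa\,y\,b\,zs$ with $y,z\in L$. If $y\ne x$, such a word begins with $xaxa$ and not with $r$. Hence a word of $L$ that begins with $r$ equals $rzs$ for some $z\in L$.

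If $w$ were in $L$, two applications of this remark would give $w=rrzss$ with $z\in L$. Here $z$ has length $2|r|+|x|$ and begins with $xaxa$. But every use of $S\to q$ lengthens the yield by $2|r|$. So the only word of this length in $L$ is $q(x,x)$, which begins with $xaxb$. Therefore $w\notin L$.

For $x=\lambda$, the two grammars are simply
$$S\to aSbabS\mid\lambda\qquad\text{and}\qquad S\to aSbSab\mid\lambda .$$

The three constructions prove the matching lower bound.

**Theorem 3.** *Let $\Sigma$ have at least two letters. For every finite nonempty $B\subseteq\Sigma^*$, there are grammars $G(p,B)$ and $G(q,B)$ over $\Sigma$ that agree at all heights $i<n(B)$ and generate different languages.*

**5. A second nonterminating production.** Let $a,c,d$ be distinct letters. For a finite language $B$, consider the grammars
$$G_1:\quad S\to SSSc,\qquad S\to x\quad(x\in B),$$
$$G_2:\quad S\to SSSc,\qquad S\to daSdcddc,\qquad S\to x\quad(x\in B).$$
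We shall encode an undecidable problem in the set $B$ alone.

Let $A$ be a nondeterministic finite automaton over an alphabet $\Gamma$, with one initial state and an integer weight on each transition. Call $A$ *universal* if every word over $\Gamma$ labels an accepting path of total weight zero. Halava and Harju [2] proved that universality is undecidable. We assume that $a,c,d\notin\Gamma$.

*From weights to numbers of edges.* Let $J$ be a positive integer exceeding the absolute values of all weights. Write $\hat y$ for the word obtained from $y$ by doubling every letter. We construct an automaton $T$ whose edges are labelled by nonempty words. It has the states and the initial state of $A$, and a new state $\bot$, which is its only accepting state. It consists of the following paths, each with its own new inner states.

- Suppose that $A$ has a transition from $\mu$ to $\nu$ with letter $e$ and weight $\omega$. For every $y\in\Gamma^J$ beginning with $e$, there is a path from $\mu$ to $\nu$ that spells $\hat y$ and has $J+\omega$ edges. This is possible because $1\le J+\omega\le2J$.
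- For every accepting state $\mu$ of $A$ and every $y\in\Gamma^*$ with $3\le|y|<J+3$, there is a path from $\mu$ to $\bot$ that spells $\hat y$ and has $|y|-2$ edges.

A word $y$ of length $n\ge3$ factors uniquely as $y_1\cdots y_jy'$ with $|y_i|=J$ and $3\le|y'|<J+3$. The accepting paths of $T$ spelling $\hat y$ correspond to the accepting paths of $A$ on the word formed by the first letters of $y_1,\dots,y_j$. A path of total weight $\omega$ corresponds to one with $n-2+\omega$ edges. Hence $A$ is universal if and only if the following holds:

$(*)$ *For all $n\ge3$ and $y\in\Gamma^n$, some accepting path of $T$ with exactly $n-2$ edges spells $\hat y$.*

*The terminating words.* Rename the states of $T$ other than $\bot$ as $4,6,8,\dots$, with 4 the initial state. Let $N$ exceed the largest of them by 2. For $x\in\Gamma^+$, obtain $\langle x\rangle$ by inserting $a^N$ between every two consecutive letters of $x$. The words
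$$\pi(e)=a^{N-1}\langle ee\rangle a,\qquad e\in\Gamma,$$
are called *plain*. Let $C$ consist of the following words:

(i) $d$, $da^2$, $da^4$ and $dcdd$;

(ii) $a^{N-3}\langle ee\rangle$ and $a^{N-3}\langle ee\rangle a^2$, for $e\in\Gamma$;

(iii) $a^{N-\mu-1}\langle x\rangle a^{\nu}$, for each edge of $T$ from $\mu$ to $\nu\ne\bot$ with label $x$;

(iv) $a^{N-\mu-1}\langle x\rangle ac$, for each edge of $T$ from $\mu$ to $\bot$ with label $x$.

Put
$$B=\{\pi(e)\mid e\in\Gamma\}\cup C\cup aC .$$
For $z\in C$, the word $az$ is assigned the same type (i)–(iv) as $z$.

We regard a derivation tree of $G_1$ as a ternary tree whose leaves carry words of $B$. Its yield lists the tree in postfix order, with one letter $c$ for each inner node. These letters are called *node symbols*. The leaf words and the node symbols are the *pieces* of the yield.

*Suppose that $(*)$ holds.* We prove that
$$da\,F_h(G_1)\,dcddc\subseteq F_{h+1}(G_1)\qquad(h\ge0).\tag{4}$$
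By induction on $h$, this implies $F_h(G_1)=F_h(G_2)$ for all $h$.

Let $\tau$ be a tree of $G_1$ with height $h$ and yield $w$. Form the ternary tree $[da,\tau,dcdd]$, where the brackets list the subtrees of the root. It has height $h+1$ and yield $da\,w\,dcddc$. Its only defect is that its first leaf $da$ is not in $B$. Let $b_1,\dots,b_n$ be the leaves that follow this leaf and precede the first node symbol.

*Case 1: some $b_j$ is not plain.* This includes the case $h=0$, where $b_2=dcdd$. Take the least such $j$, and write $b_i=\pi(e_i)$ for $i<j$. If $b_j\in C$, put $l=0$ and $b'=ab_j$. Otherwise $b_j=ab'$ with $b'\in C$, and we put $l=2$. In both cases $b'\in B$ and $ab_j=a^lb'$.

For $j=1$ we obtain $da\,b_1=(da^l)\,b'$. For $j>1$ we obtain
$$da\,b_1\cdots b_j=(da^2)\Bigl(\prod_{i=1}^{j-2}a^{N-2}\langle e_ie_i\rangle a^2\Bigr)\bigl(a^{N-2}\langle e_{j-1}e_{j-1}\rangle a^l\bigr)\,b' .$$
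In either case the right side is a product of $j+1$ words of $B$. Put them on the first $j+1$ leaves. The result is a tree of $G_1$ with the required height and yield.

*Case 2: $b_i=\pi(e_i)$ for all $i\le n$.* Then $h\ge1$ and $n\ge3$. Put $y=e_1\cdots e_n$. By $(*)$, some accepting path spelling $\hat y$ has labels $x_1,\dots,x_{n-2}$ and passes through states $4=\mu_1,\dots,\mu_{n-2},\bot$. Therefore
$$da\,b_1\cdots b_nc=da^N\langle\hat y\rangle ac=(da^4)\,b'_1\cdots b'_{n-2},$$
where
$$b'_i=a^{N-\mu_i}\langle x_i\rangle a^{\mu_{i+1}}\quad(i<n-2),\qquad b'_{n-2}=a^{N-\mu_{n-2}}\langle x_{n-2}\rangle ac .$$
All the words $b_i'$ lie in $aC$.

The first inner node of $\tau$ in postfix order has the leaves $b_{n-2},b_{n-1},b_n$ as its children. Turn this node into a leaf, and label the first $n-2$ leaves by $b'_1,\dots,b'_{n-2}$. We obtain a tree $\tau'$ of $G_1$ whose yield $w'$ satisfies $da^4w'=daw$. Its height is $h$ or $h-1$. The two trees
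$$[\,da^4,\ \tau',\ dcdd\,]\qquad\text{and}\qquad[\,[da^4,\tau',d],\ d,\ d\,]$$
both have the yield $da\,w\,dcddc$. Their heights exceed that of $\tau'$ by one and by two, respectively. So one of them has height $h+1$, and (4) is proved.

*Suppose that $(*)$ fails for $y=e_1\cdots e_n$.* The word $\pi(e_1)\cdots\pi(e_n)c(dc)^{n-3}$ is in $L(G_1)$: start with $[\pi(e_{n-2}),\pi(e_{n-1}),\pi(e_n)]$ and enclose it successively in $[\pi(e_i),\,\cdot\,,d]$ for $i=n-3,\dots,1$. Hence $L(G_2)$ contains
$$z=da^N\langle\hat y\rangle ac\,v,\qquad v=(dc)^{n-3}dcddc .$$
Assume that $z$ has a tree in $G_1$, and consider its pieces.

The first piece is $d$, $da^2$ or $da^4$. No piece lies in $a^*$. So if a piece ends after exactly $i$ letters of one of the blocks $a^N$ of $z$, the next piece begins with exactly $N-i$ letters $a$, followed by a letter of $\Gamma$. For even $i$, the definition of $B$ leaves only these possibilities:

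- If $i=0$, there is no such piece.
- If $i=2$, the next piece has type (ii).
- If $i\ge4$, the next piece has type (iii) or (iv) and comes from an edge leaving the state $i$.

Pieces of types (ii) and (iii) again end in an even number of letters $a$. Thus these rules apply until the last letter of $\hat y$ has been covered, and no plain piece occurs.

That last letter is followed in $z$ by $ac$, and no piece begins with $ac$. So the piece covering it has type (iv). No earlier piece has this type, because no $c$ occurs earlier. Since type (ii) can be followed only by type (ii), the first piece must be $da^4$. The subsequent pieces, up to the one of type (iv), therefore describe an accepting path of $T$ spelling $\hat y$. Let it have $\ell$ edges.

Give every leaf the value $1$ and every node symbol the value $-2$. In a ternary tree the values add up to $1$. The suffix $v$ can be cut only into leaves $d$, leaves $dcdd$ and node symbols $c$. The value of each of these pieces is its number of $d$'s minus twice its number of $c$'s. So $v$ contributes $n-2(n-1)=2-n$, however it is cut. We obtain
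$$1+\ell+(2-n)=1,$$
that is, $\ell=n-2$. This contradicts the choice of $y$. Hence $z\notin L(G_1)$.

We have arrived at the following result.

**Theorem 4.** *From an integer weighted automaton $A$ one can compute a finite language $B$ with the following properties. If $A$ is universal, then $G_1$ and $G_2$ agree at all heights. Otherwise $L(G_1)\ne L(G_2)$. Consequently, given $B$, it is undecidable whether $G_1$ and $G_2$ agree at all heights, and also whether they generate the same language.*

Two terminal letters are enough. List the letters with $a,c,d$ first, and replace the $i$th letter by $0^i1$. This morphism is injective, so it preserves all equalities and inequalities between the sets concerned. The images of the two nonterminating productions still do not depend on $A$.

**6. No computable bound.** Let $\mathcal C_s$ be the finite class of grammars over $\{0,1\}$ with one nonterminal, at most two nonterminating productions, and productions of total length at most $s$.

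**Theorem 5.** *No algorithm, given $s$ and an oracle for the sets $F_i(G)$ of an unknown $G\in\mathcal C_s$, always halts with a grammar generating $L(G)$. In particular, there is no computable function $f$ such that any two grammars of $\mathcal C_s$ that agree at all heights $i\le f(s)$ generate the same language.*

*Proof.* Suppose that such an algorithm exists. Given $A$, construct the two-letter versions of $G_1$ and $G_2$, and choose $s$ so that both lie in $\mathcal C_s$. Run the algorithm on $s$ and the sets $F_i(G_1)$. It halts after consulting finitely many heights. Compare $G_1$ and $G_2$ at these heights.

If they differ at one of them, then $A$ is not universal. If they do not, the algorithm gives the same output for $G_2$. Then $L(G_1)=L(G_2)$, and $A$ is universal. Thus universality would be decidable.

A function $f$ as in the statement would provide such an algorithm: read the sets up to height $f(s)$, and output any member of $\mathcal C_s$ consistent with them. ∎

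This refutes the suggestion at the end of [4]. The elimination of candidates from $\mathcal C_s$ always reaches a step at which no candidate is lost. If all survivors were then correct, we would have an algorithm of the kind just excluded. For the same reason, it does not help to wait for a run of such steps whose length is computable from $s$.

The other restriction in Theorem 2, that there be only one nonterminal, is necessary as well. This follows directly from Kunc's theorem [7]. For finite languages $K,M$ and a new letter $c$, the grammar
$$S\to USc,\qquad S\to x\quad(x\in M),\qquad U\to y\quad(y\in K)$$
has one nonterminating production and satisfies $F_i=K^iMc^i$. A computable bound for these grammars would decide Kunc's problem. So neither of the two restrictions defining the unirecursive grammars can be relaxed by one without losing every computable bound.

Our construction uses a production with three occurrences of $S$. We have not determined whether a computable bound exists for one nonterminal and two *linear* nonterminating productions.
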